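# The Shannon Function of the Search for an Optimal Consistent Subsystem of Linear Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhuravlev reduced the choice of a best separating hyperplane for $q$ objects with $n$ features to a search problem for a monotone Boolean function. Each value of the function is a consistency test for a subsystem of linear inequalities. We bound the number of tests needed when they are the only access to the system. For weighted objects we determine this number up to a polynomial factor, for all $q\ge n+2$. If $n\ge q/\sqrt5$, it is $\bigl((1+\sqrt5)/2\bigr)^q$ up to such a factor, whereas arbitrary monotone functions need order $2^q/\sqrt q$ tests even without weights. For equal weights and fixed $n$, the number lies between $\Omega(q^n)$ and $O(q^n\log^6q)$. The lower bounds extend to randomized algorithms.

## INTRODUCTION

This paper concerns the cost of finding, within a given model, the recognition algorithm that performs best on a control sample.

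In the simplest separation model there are $q$ control objects with descriptions $(\alpha_{i1},\dots,\alpha_{in})$, each belonging to one of two classes $K_1,K_2$. A hyperplane classifies the $i$th object correctly when its coefficients satisfy

$$
a_1\alpha_{i1}+\dots+a_n\alpha_{in}+a_{n+1}\ \begin{cases}\ge0&\text{for an object of }K_1,\\ <0&\text{for an object of }K_2.\end{cases}\tag{1}
$$

To maximize the fraction of correct predictions, one needs a consistent subsystem of (1) of the greatest size. To maximize a linear quality functional, in which objects carry different rewards, one needs a consistent subsystem of the greatest weight.

Zhuravlev [20, Chapter V, Theorem 19] associated with a system the monotone Boolean function $\chi$ that equals 1 on its inconsistent subsystems. A largest consistent subsystem is then a maximal upper zero of $\chi$, and the cost of a search is the number of calls to an operator $B$ that evaluates $\chi$. For the class of all monotone functions, Katerinochkina [11] found the optimal worst-case cost, which has order $2^q/\sqrt q$. Zhuravlev noted that this growth restricts the use of the optimal algorithm, and he proposed heuristic procedures instead.

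The functions that come from (1) form a very small part of the monotone functions. It is therefore natural to ask how much can be saved by an algorithm designed for them alone.

Let $L(q,n)$ be the optimal worst-case number of calls for systems (1) with equal weights, and let $L^*(q,n)$ be the same number for arbitrary known positive weights. Put

$$
\Phi(q,n)=\max_{1\le r\le n}\binom{\lfloor (q+r)/2\rfloor}{r},\qquad \tau=\frac{1+\sqrt5}{2}.
$$

We prove the following.

**1.** For $q\ge n+2$,

$$
\frac{\Phi(q,n)}{(n+1)^2}\le L^*(q,n)\le q^3\,\Phi(q,n).
$$

For $n\ge q/\sqrt5$, the quantity $L^*(q,n)$ equals $\tau^q$ up to a polynomial factor. Thus linearity lowers the base of the exponent from 2 to the golden ratio. In the weighted problem it lowers the base no further, even when all weights agree to within a factor $1+O(1/q)$.

**2.** For $q\ge2n+2$,

$$
L(q,n)\ge\frac1{(n+1)^2}\binom{\lfloor q/2\rfloor}{n}.
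$$

For every fixed $n$, we have $L(q,n)=O(q^n\log^6q)$. Hence the exact exponent of $q$ is $n$.

One case is left unsettled. For equal weights and $n$ proportional to $q$, the bounds do not meet. In particular, for $n\ge q/4$ we show only that $L(q,n)$ lies between $2^{q/2}$ and $\tau^q$, up to polynomial factors. As in [20], only calls to $B$ are counted. The lower bounds do not apply to algorithms that read the coefficients.

Several earlier studies are close to ours. Sokolov [18] solved further search problems for arbitrary monotone functions. The relation between monotone functions and linear systems is treated by Zelichenko [19] and Gainanov [7]. Gainanov's algorithm [6] decodes $\chi$ with $O(q)$ calls per upper zero or lower unit. This is polynomial for fixed $n$, but the number of lower units can have order $q^{n+2}$.

Exponential lower bounds are known for knapsack algorithms based on feasibility tests [9]. The direct encoding of a knapsack uses two inequalities per item, so it cannot give a base above $\sqrt2$. Bei, Chen, and Zhang [1] obtained lower bounds for linear programs under a different operator, which receives a point and names a violated inequality. In learning theory, $B$ is called a weak consistency oracle [3]. We know of no earlier work that determines the base in statement 1 or the exponent in statement 2.

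Our lower bounds borrow two ideas. Erickson and Seidel [5] introduced configurations with many simplices, each of which can be made degenerate separately. Erickson [4] built such configurations on the moment curve with one power omitted. Their tests inspect one simplex at a time. A call to $B$ may involve exponentially many simplices, and we must show that it still detects at most one perturbation. We must also make each perturbation improve the optimum.

Chapter I gives the definitions. Chapter II constructs the hard systems and proves the lower bounds. Chapter III proves the upper bounds.

## CHAPTER I. THE SEARCH PROBLEM. BASIC DEFINITIONS

### § 1. Systems and Their Shannon Functions

Throughout, $n\ge1$ and $[q]=\{1,\dots,q\}$. A subsystem is identified with its set of indices.

A solution of a subsystem of (1) becomes a strict solution after a small increase of $a_{n+1}$. We may therefore write (1) as

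$$
g_i(y)>0,\qquad i\in[q],\quad y\in\mathbb R^{n+1},\tag{2}
$$

where the $g_i$ are nonzero linear forms.

Conversely, suppose that (2) is given and that no $g_i$ vanishes at a vector $y^*$. Take $y^*$ as the last basis vector and divide $g_i$ by $|g_i(y^*)|$. The result is the strict form of a system (1), in which the sign of $g_i(y^*)$ gives the class of the $i$th object.

**Definition 1.** Given positive weights $w_1,\dots,w_q$, a consistent subsystem is *optimal* if its total weight is the greatest possible.

**Definition 2.** A *search algorithm* receives $q$, $n$, the weights, and the classes of the objects. It adaptively submits sets $T\subseteq[q]$ to the operator $B$, which reports whether $T$ is consistent. It must output an optimal subsystem.

**Definition 3.** The *Shannon function* $L^*(q,n)$ is the least worst-case number of calls to $B$ made by a deterministic search algorithm. The function $L(q,n)$ is defined in the same way with all $w_i=1$.

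Clearly $L\le L^*$. Both functions are nondecreasing in $n$, since one can add a feature that is zero on every object.

### § 2. Minimal Inconsistent Subsystems

We use the transposition theorem for strict inequalities [17, § 7.8]. A system $\ell_i(b)+h_i>0$, with linear forms $\ell_i$, is inconsistent if and only if there are numbers $c_i\ge0$, not all zero, such that

$$
\sum c_i\ell_i=0,\qquad \sum c_ih_i\le0.\tag{3}
$$

By decomposing $(c_i)$ into extreme rays, we may take it to have minimal support among the nonzero nonnegative relations between the $\ell_i$.

**Definition 4.** An inconsistent subsystem of (2) that is minimal under inclusion is called a *circuit*.

The circuits are the lower units of $\chi$. By (3), the forms of a circuit $E$ satisfy a relation $\sum_{i\in E}c_ig_i=0$ with all $c_i>0$. Up to scale this is their only linear relation, since a second one could be used to shrink the support. Consequently $2\le|E|\le n+2$, and any $|E|-1$ of these forms are linearly independent.

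## CHAPTER II. LOWER BOUNDS

### § 1. A Family of Systems That Are Hard to Tell Apart

Write $\operatorname{sum}I$ for the sum of the elements of a set $I$. Fix integers $m\ge n+1$ and $s$, and let $\mathcal J$ be the family of $(n+1)$-element sets $J\subseteq[m]$ with $\operatorname{sum}J=s$.

The $n+1$ unknowns are $z,b_0,\dots,b_{n-1}$. They define the polynomial

$$
p(t)=z\left(t^{n+1}-(s+\tfrac12)t^n\right)+b_{n-1}t^{n-1}+\dots+b_0 .
$$

Put $\theta=2^{-n-2}(n+1)^{-2}$. For nodes $t_1<\dots<t_m$, consider the $2m+1$ inequalities

$$
(i,\varepsilon):\quad \varepsilon\,p(t_i)+\theta z>0\quad(i\in[m],\ \varepsilon=\pm1),\qquad\qquad (*):\quad z>0 .\tag{4}
$$

We call $i$ the *site* of the inequality $(i,\varepsilon)$.

**Definition 5.** The system $\sigma_0$ is (4) with $t_i=i$ for all $i$. For $J\in\mathcal J$, the system $\sigma_J$ is (4) with $t_i=i+\frac1{2n+2}$ for $i\in J$ and $t_i=i$ otherwise.

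All these systems can be put in the form (1) with the same classes. Indeed, let $y^*$ have $b_0=1$, the other $b_j$ zero, and $z>0$ sufficiently small. In every system the form $(i,\varepsilon)$ has sign $\varepsilon$ at $y^*$, and the form $(*)$ is positive.

In $\sigma_J$ the nodes indexed by $J$ add up to $s+\frac12$. Hence

$$
p_J(t)=\prod_{j\in J}(t-t_j)\tag{5}
$$

is an admissible value of $p$, with $z=1$.

**Definition 6.** A *pair* is a set $\{(i,1),(i,-1)\}$. A *chain* is a set of $n+1$ inequalities $(i,\varepsilon_i)$ with distinct sites, whose signs alternate as the site increases. The *type* of a chain is the sign at its last site. The chain of type $+1$ on the sites $J$ is denoted by $A_J$.

Let a chain of type $\varepsilon$ occupy the sites $I$. Put

$$
c_i=\prod_{j\in I\setminus\{i\}}|t_i-t_j|^{-1},\qquad D(I)=\sum_{i\in I}t_i-s-\tfrac12 .
$$

On these $n+1$ nodes, the divided difference of $t^{n+1}$ is $\sum_{i\in I}t_i$, that of $t^n$ is 1, and that of any lower power is 0. Therefore

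$$
\sum_{i\in I}c_i\bigl(\varepsilon_ip(t_i)+\theta z\bigr)=z\Bigl(\varepsilon D(I)+\theta\sum_{i\in I}c_i\Bigr).\tag{6}
$$

Call the chain *positive* or *negative* according to the sign of the coefficient of $z$ on the right.

Distinct nodes differ by at least $\frac12$, so $0<\theta\sum c_i\le\frac1{4n+4}$. Moreover, $D(I)$ has the sign of $\operatorname{sum}I-s-\frac12$, and $|D(I)|\ge\frac1{2n+2}$. The only exception is $I=J$ in $\sigma_J$, where $D(I)=0$. This gives two rules.

1°. In $\sigma_0$, a chain of type $\varepsilon$ on the sites $I$ has the sign of $\varepsilon(\operatorname{sum}I-s-\frac12)$.

2°. In passing from $\sigma_0$ to $\sigma_J$, the chain $A_J$ changes from negative to positive, and every other chain keeps its sign.

**Theorem 1.** *(a) In each of the systems $\sigma_0,\sigma_J$, a subsystem $T$ is consistent if and only if at least one of the following holds:*

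*(i) $T$ contains no negative chain;*

*(ii) $T$ contains no positive chain, no pair, and not the inequality $(\ast)$.*

*(b) For every $T$, there is at most one $J\in\mathcal J$ such that $B$ answers differently on $T$ in $\sigma_J$ and in $\sigma_0$.*

**Proof.** (a) The solutions form an open cone, so it suffices to consider $z=1$ and $z=-1$. For fixed $z$, the linear part of $(i,\varepsilon)$ in the unknowns $b_j$ has coefficient vector $\varepsilon(1,t_i,\dots,t_i^{n-1})$.

Any $n$ such vectors with distinct sites are independent. The unique relation among $n+1$ of them is given by the divided difference, whose coefficients alternate in sign. Thus the minimal nonnegative relations are supported exactly on the pairs and the chains.

The two forms of a pair add up to $2\theta z$, and the corresponding combination for a chain is (6). By (3), the obstructions for $z=1$ are the negative chains. The obstructions for $z=-1$ are the positive chains, the pairs, and $(*)$. This proves (a).

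(b) By (a) and 2°, the answers can differ only if $A_J\subseteq T$.

Suppose first that $T$ is inconsistent in $\sigma_0$ and consistent in $\sigma_J$. In $\sigma_J$ it contains the positive chain $A_J$, so it must satisfy (i). By 2°, $A_J$ is then the only chain in $T$ that is negative in $\sigma_0$. Hence $T$ determines $J$.

Now suppose that $T$ is consistent in $\sigma_0$. We show that it cannot contain both $A_J$ and $A_{J'}$ for distinct $J,J'\in\mathcal J$. Assume that it does. List the two sets increasingly as $(j_r)$ and $(j'_r)$, and put $i_r=\max(j_r,j'_r)$. The sequence $(i_r)$ is strictly increasing, and $T$ contains $(i_r,(-1)^{n+1-r})$ for every $r$. These inequalities form a chain of type $+1$. Since $J\ne J'$, its sites add up to more than $s$, so it is positive in $\sigma_0$. But $A_J$ is negative in $\sigma_0$. Both (i) and (ii) fail, a contradiction. ∎

**Corollary.** *Restrict all the systems to one set of inequalities with fixed weights. Suppose that for $N$ sets $J\in\mathcal J$ the optimal weight in $\sigma_J$ exceeds that in $\sigma_0$. Then every deterministic search algorithm makes at least $N$ calls on $\sigma_0$. Every randomized algorithm with error probability at most $1/3$ on each system makes at least $N/3$ calls on $\sigma_0$ in expectation.*

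**Proof.** For each of these $J$, no set is optimal in both $\sigma_0$ and $\sigma_J$. A run on $\sigma_0$ in which no call separates the two systems therefore gives a wrong answer for one of them. So a deterministic algorithm makes a separating call for each $J$, and a randomized one does so with probability at least $1/3$. By Theorem 1(b), a call serves at most one $J$. ∎

To choose $s$, we use the following count. The sums of the $(n+1)$-element subsets of $[M]$ take $(n+1)(M-n-1)+1\le(n+1)(M-n)$ values. Some value is therefore taken at least

$$
\frac1{(n+1)(M-n)}\binom M{n+1}=\frac1{(n+1)^2}\binom Mn\tag{7}
$$

times.

### § 2. The Fraction of Correct Predictions

**Theorem 2.** *For $q\ge2n+2$,*

$$
L(q,n)\ge\frac1{(n+1)^2}\binom{\lfloor q/2\rfloor}n .
$$

**Proof.** Let $q=2m+e$ with $e\in\{0,1\}$. Keep all inequalities $(i,\varepsilon)$, and keep $(*)$ if $e=1$.

A subsystem containing $n+1$ pairs contains the chains of both types on their sites. By 1°, these chains have opposite signs in $\sigma_0$, so the subsystem is inconsistent. Hence the optimum in $\sigma_0$ is at most $m+n+e$.

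In $\sigma_J$, the polynomial (5) satisfies $(*)$, both inequalities at every site of $J$, and at least one inequality at every other site. The optimum is thus at least $m+n+1+e$.

Choose $s$ by (7) with $M=m$, and apply the corollary. ∎

### § 3. The Linear Quality Functional

The preceding construction spends two inequalities on each site. With slightly unequal weights, one is enough.

**Theorem 3.** *For $q\ge n+2$,*

$$
L^*(q,n)\ge\frac{\Phi(q,n)}{(n+1)^2}.
$$

*The bound holds for a fixed list of positive integer weights, none exceeding $q^2$, whose pairwise ratios are at most $1+\frac1{q-2}$.*

**Proof.** Since zero features can be added, it suffices to prove the bound $(n+1)^{-2}\binom{\lfloor(q+n)/2\rfloor}{n}$ for each $n\le q-2$.

Choose $m\in\{q-1,q\}$ with $m\equiv n\pmod 2$. Then $m\ge n+2$. At site $i$, keep only the inequality $(i,(-1)^{m-i})$, and give it weight $m^2-i$. If $m=q-1$, also keep $(*)$, with weight $m^2$. These weights are as stated.

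We identify a subsystem not containing $(*)$ with its set of sites $T\subseteq[m]$. The differences between consecutive elements of $T$ are called its *steps*. The sign of the inequality changes exactly across the odd steps. Put $K=(m+n+2)/2$.

**1.** *A set $T$ that is consistent in $\sigma_0$ has at most $K$ elements.*

By Theorem 1(a), all chains in $T$ have the same sign. Suppose that $T$ has at least $n+2$ odd steps. Then it contains $n+3$ sites with alternating signs. The three blocks of $n+1$ consecutive sites among them are chains with increasing sums and alternating types. By 1°, the first and third sums lie on one side of $s+\frac12$, and the second lies on the other side. This is impossible.

Thus at most $n+1$ steps are odd, and

$$
m-1\ge2(|T|-1)-(n+1),
$$

which means $|T|\le K$. Equality requires that $T$ contain 1 and $m$, that $n+1$ steps equal 1, and that all other steps equal 2. Call a set of this shape *full*, whether or not it is consistent.

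**2.** *Description of the full sets.*

A full set $T$ is specified by an arbitrary choice of the positions $k_1<\dots<k_{n+1}$ in $[K-1]$ of its unit steps. Let $J(T)=\{j_1<\dots<j_{n+1}\}$ consist of the right ends of these steps. The $u$th element of $T$ equals $2u-1-|\{r:k_r<u\}|$. Hence

$$
j_r=2k_r+1-r,\qquad \operatorname{sum}T=K^2-(n+1)K+\sum_r k_r .\tag{8}
$$

In particular, $J(T)$ determines $T$. The weight $Km^2-\operatorname{sum}T$ is a strictly decreasing function of $\operatorname{sum}J(T)$.

Apply (7) to the sets $\{k_r\}$, with $M=K-1=\lfloor(q+n)/2\rfloor$. We obtain a value $s$ such that at least $(n+1)^{-2}\binom Mn$ full sets have $\operatorname{sum}J(T)=s$. Let $Q$ be their common weight.

**3.** *Every set $T\subseteq[m]$ that is consistent in $\sigma_0$ has weight less than $Q$.*

If $|T|<K$, its weight is at most

$$
(K-1)m^2<Km^2-\frac{m(m+1)}2\le Q .
$$

Otherwise $T$ is full. By (8), the sites $1<j_1<\dots<j_{n+1}$ alternate in parity, and $j_{n+1}\equiv m\pmod2$. So $T$ contains a chain of type $+1$ on $J(T)$ and a chain of type $-1$ on $\{1,j_1,\dots,j_n\}$. The second has the smaller sum. If $\operatorname{sum}J(T)\le s$, then by 1° the first chain is negative and the second is positive, contrary to consistency. Hence $\operatorname{sum}J(T)>s$, and the weight of $T$ is less than $Q$.

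**4.** *If $T$ is full and $J=J(T)$ has sum $s$, then $T\cup\{*\}$ is consistent in $\sigma_J$.*

Take the polynomial (5). It satisfies $(*)$. It satisfies the inequalities at the sites of $J$ because it vanishes at their nodes and $\theta>0$.

Let $i\in T\setminus J$ be preceded by exactly $r$ unit steps. Then $i\equiv1-r\pmod2$, and $p_J$ has $n+1-r$ roots to the right of $t_i$. Its sign at $t_i$ is therefore $(-1)^{n+1-r}=(-1)^{m-i}$, as required.

By steps 3 and 4, each of these systems $\sigma_J$ has a larger optimum than $\sigma_0$, whether or not $(*)$ is kept. The corollary to Theorem 1 completes the proof. ∎

By the same corollary, Theorems 2 and 3 hold for randomized algorithms after division by 3.

## CHAPTER III. ALGORITHMS THAT NEARLY ATTAIN THE LOWER BOUNDS

### § 1. An Arbitrary Number of Features

Both upper bounds use the covering scheme of Parker and Ryan [14]. It keeps a list of circuits, initially empty, and works in rounds.

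1°. Among the sets that contain no listed circuit, choose a set $T$ of greatest weight. Break ties by a fixed rule.

2°. Apply $B$ to $T$. If $T$ is consistent, output it.

3°. Otherwise find a circuit $E\subseteq T$, add it to the list, and start a new round.

Every consistent set is eligible in 1°, so the output is optimal. No circuit is found twice.

The first bound follows by combining this scheme with known facts. We use the description of circuits as vertices of a polytope, due to Gleeson and Ryan [8]. We also use McMullen's upper bound theorem [13] in the following form: a $D$-dimensional polytope with at most $f$ facets, where $f\ge D+1$, has at most $2\binom{f-\lceil D/2\rceil}{\lfloor D/2\rfloor}$ vertices. Burton [2] has observed that this theorem gives $O(\tau^f)$ vertices regardless of dimension.

**Theorem 4.** *For $q\ge n+2$, we have $L^\ast(q,n)\le q^3\Phi(q,n)$. For all $q$ and $n$, we have $L^\ast(q,n)\le2(q+1)\tau^q+1$.*

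**Proof.** In 3°, examine the elements of $T$ in turn, and delete each one whose removal leaves the set inconsistent. A round then costs at most $q+1$ calls. If there are $N$ circuits, the total is at most $(q+1)N+1$. We may assume $N>0$.

Each circuit is the support of a vertex of the polytope

$$
P=\Bigl\{c\in\mathbb R^q:\ c\ge0,\ \sum c_ig_i=0,\ \sum c_i=1\Bigr\}.
$$

Let $f$ be the number of coordinates that are not identically zero on $P$, and let the corresponding forms have rank $r+1$. Then $0\le r\le\min(n,q-2)$. The polytope has dimension $f-r-2$ and at most $f$ facets. With $M=\lfloor(q+r)/2\rfloor$, McMullen's theorem gives

$$
N\le2\binom{M+1}{r+2}=2\binom Mr\frac{(M+1)(M-r)}{(r+1)(r+2)}\le\frac{q^2}2\binom Mr .
$$

This yields the first bound.

Since $\tau^{-1}+\tau^{-2}=1$, the number

$$
\binom ab\tau^{-b}\tau^{-2(a-b)}=\binom ab\tau^{-(2a-b)}\tag{9}
$$

is a binomial probability, so it is at most 1. Taking $a=M+1$ and $b=r+2$ gives $N\le2\tau^q$, and the second bound follows. ∎

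**Corollary.** *There is an absolute constant $c>0$ such that, for all sufficiently large $q$,*

$$
c\,q^{-5/2}\,\tau^q\le L^*(q,n)\le2(q+1)\tau^q+1\qquad\text{if } n\ge q/\sqrt5,
$$

$$
c\,q^{-5/2}\,2^{q/2}\le L(q,n)\le2(q+1)\tau^q+1\qquad\text{if } n\ge q/4 .
$$

**Proof.** Take $b=\lfloor q/\sqrt5\rfloor$ and $a=\lfloor(q+b)/2\rfloor$ in (9). Then $b=a/\tau+O(1)$, so the probability has order $q^{-1/2}$ by Stirling's formula. Hence $\binom ab$ has order $\tau^q/\sqrt q$, and Theorem 3 with $b$ features gives the first line. For the second, use Theorem 2 with $\lfloor q/4\rfloor$ features. ∎

### § 2. Random Extraction of a Circuit

From now on $n$ is fixed, $q\ge4$, all weights equal 1, and the system is inconsistent. Constants in $O(\cdot)$ depend only on $n$.

There may be order $q^{n+2}$ circuits, so counting them will not match Theorem 2. We shall show that, with a random choice in 3°, only $O(q^n\log^5q)$ of them are likely to be listed.

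For $y\in\mathbb R^{n+1}$, put $C(y)=\{i:g_i(y)>0\}$, and let $\mu=\max_y|C(y)|$. Comparing a generic $y$ with $-y$ shows that $\mu\ge q/2$.

Any $n+2$ forms are linearly dependent, so the sets $C(y)$ shatter no $n+2$ indices. By Sauer's lemma [16], there are at most $\sum_{k\le n+1}\binom qk\le q^{n+2}$ distinct sets $C(y)$.

**Definition 7.** A *candidate* is an inconsistent set $T$ with $|T|\ge\mu$. For a candidate, put

$$
v_T(y)=|T\setminus C(y)|,\qquad d(T)=\min_yv_T(y)\ge1 .
$$

Every set that reaches 3° is a candidate. Since $|C(y)|\le|T|$, a candidate satisfies

$$
|T\,\triangle\,C(y)|\le2v_T(y)\qquad\text{for all }y.\tag{10}
$$

Consequently the number of candidates with $d(T)=d$ is at most

$$
q^{n+2}\,q^{2d+1}\le q^{(n+5)d}.\tag{11}
$$

**The extraction procedure.** Draw independent uniform numbers $u_1,\dots,u_q\in[0,1]$, and order $T$ by increasing $u_i$. Start with $E=\varnothing$. By binary search, find the shortest initial segment $U$ of $T$ for which $E\cup U$ is inconsistent. If $U$ is empty, return $E$. Otherwise add the last element of $U$ to $E$, and repeat.

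The segments get strictly shorter, and the returned set is inconsistent. By the choice of the shortest segment, for every $i$ in the returned set,

$$
(E\setminus\{i\})\cup\{j\in T:u_j<u_i\}\quad\text{is consistent.}\tag{12}
$$

Thus $E$ is a circuit. There are at most $n+3$ binary searches, so the extraction costs $O(\log q)$ calls.

**Theorem 5.** *There is an integer $W=O(q^n\log^4q)$, depending only on $q$ and $n$, with the following property. The circuits of any system can be given numbers $\omega(E)\ge0$ with $\sum_E\omega(E)\le W$, and each candidate $T$ can be given an event $G_T$ of probability at least $3/4$, so that for all $T$ and $E$,*

$$
\Pr(G_T\text{ holds and extraction from }T\text{ returns }E)\le\frac{\omega(E)}{d(T)} .\tag{13}
$$

**Proof.** **1.** *The event $G_T$.* We use the standard $\varepsilon$-net estimate [10]. Put $\lambda=(n+3)\ln q$. Let $G_T$ be the event that, for every $y$, some $j\in T\setminus C(y)$ has $u_j\le\lambda/v_T(y)$. For a single set $C(y)$, this fails with probability at most $e^{-\lambda}$. Hence $\Pr(G_T)\ge1-1/q\ge3/4$.

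For a circuit $E\subseteq T$ and $i\in E$, let $y_i$ minimize $v_T(y)$ among the solutions of $E\setminus\{i\}$. Put $v_i=v_T(y_i)$, so that $v_i\ge d(T)$.

Suppose that $G_T$ holds and that $E$ is returned. Let $y$ solve the subsystem (12). Every $j\in T\setminus C(y)$ has $u_j\ge u_i$, so $u_i\le\lambda/v_T(y)\le\lambda/v_i$. The numbers $v_i$ depend only on $T$ and $E$. By independence, the left side of (13) is at most

$$
\prod_{i\in E}\min(1,\lambda/v_i).\tag{14}
$$

**2.** *If $|E|=n+2$, then $\max_i v_i\ge q/(2n+4)$.*

In this case the forms of $E$ span all linear forms. For $j\in T$, write $g_j=\sum_{i\in E}\beta_ig_i$. By subtracting a multiple of the positive relation on $E$, we can make all coefficients nonpositive and one of them, say $\beta_i$, zero. Then $g_j(y_i)\le0$. Thus the sets $T\setminus C(y_i)$ cover $T$, and $\sum v_i\ge|T|\ge q/2$.

**3.** *The numbers $\omega(E)$.*

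Let $\delta(T,E)$ be the largest of the $v_i$ if $|E|\le n+1$, and the second largest, counted with multiplicity, if $|E|=n+2$. Let $\delta(E)$ be the minimum of $\delta(T,E)$ over candidates $T\supseteq E$. This is defined because $[q]$ is a candidate, and $1\le\delta(E)\le q$. Put

$$
\omega(E)=\frac{\lambda^2}{\delta(E)}\quad\text{if }|E|\le n+1,\qquad\quad
\omega(E)=\frac{(2n+4)\lambda^3}{q\,\delta(E)}\quad\text{if }|E|=n+2 .
$$

In the first case, keep in (14) only the factors with the largest and the smallest $v_i$. In the second case $|E|\ge3$. Keep the factors with the two largest and the smallest $v_i$, and use step 2. In both cases (13) follows.

**4.** *For every $\delta\ge1$, at most $2k\delta q^{k-1}$ circuits of size $k$ have $\delta(E)\le\delta$.*

For each such $E$, fix a candidate attaining $\delta(E)$, together with its points $y_i$. If $k=n+2$, mark one element of $E$ with the largest $v_i$. Otherwise mark nothing. Every unmarked $i$ has $v_i\le\delta$.

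Write $E=F\cup\{x\}$ with $x$ unmarked and $x\notin F$. Group the circuits by the set $F$ and the marked element. There are at most $q^{k-1}$ groups, so it suffices to show that a group has at most $2k\delta$ members.

Within a group, each member $F\cup\{x\}$ has a unique expansion

$$
g_x=-\sum_{j\in F}a_j(x)\,g_j,\qquad a_j(x)>0 .
$$

We select one reference member $x$. If nothing is marked, the choice is arbitrary. If $h\in F$ is marked, fix some $b\in F\setminus\{h\}$, and choose $x$ to maximize $a_h(x)/a_b(x)$. Let $T$ and the points $y_i$ be those fixed for this reference member.

For any member $x'$ of the group, put

$$
\rho=\max_{j\in F}\frac{a_j(x')}{a_j(x)}>0 .
$$

The maximum is attained at an unmarked index $i$, because in the marked case the choice of $x$ gives $a_h(x')/a_h(x)\le a_b(x')/a_b(x)$. We have

$$
g_{x'}=\rho\,g_x+\sum_{j\in F\setminus\{i\}}\bigl(\rho\,a_j(x)-a_j(x')\bigr)g_j .
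$$

The coefficients in the sum are nonnegative, and every form on the right is positive at $y_i$. Hence $g_{x'}(y_i)>0$. On the other hand, $g_{x'}(y_x)<0$, since $y_x$ solves $F$.

Thus $x'$ lies in $T\triangle C(y_i)$ or in $T\triangle C(y_x)$. All the elements $x'$ therefore belong to the union of the sets $T\triangle C(y_j)$ over unmarked $j\in F\cup\{x\}$. By (10), this union has at most $2k\delta$ elements.

**5.** *Summation.* Split the circuits into the ranges $2^r\le\delta(E)<2^{r+1}$. Step 4 gives

$$
\sum_{|E|=k}\frac1{\delta(E)}\le4k\,q^{k-1}(1+\log_2q).
$$

Summing over $2\le k\le n+2$ with the factors from step 3, we obtain $\sum_E\omega(E)=O(q^n\log^4q)$. ∎

### § 3. A Fixed Number of Features

**Theorem 6.** *For every fixed $n\ge1$,*

$$
L(q,n)=O(q^n\log^6q).
$$

**Proof.** Run the covering scheme with random extraction, using fresh numbers $u_i$ in each round. We show that a long run is so unlikely that a single choice of orderings serves all systems. The counting follows the idea of sample compression [12].

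**1.** *The record of a run.*

Suppose that the first $R$ rounds all reach 3°. Let $T_1,\dots,T_R$ be their candidates and $E_1,\dots,E_R$ their circuits. By 1°,

$$
E_r\not\subseteq T_t\qquad\text{for }r<t.\tag{15}
$$

Write $P_T$ for the distribution of the circuit extracted from $T$.

Examine the rounds in the order $r=R,R-1,\dots,1$. Let $\mathcal F_r$ be the family of circuits contained in at least one $T_t$ for which $t>r$ has already been declared *basic*. Declare round $r$ basic if $P_{T_r}(\mathcal F_r)<\frac12$.

For a basic round, the probability that $G_{T_r}$ holds and that extraction from $T_r$ falls outside $\mathcal F_r$ exceeds $\frac14$. By (13),

$$
\sum_{E\subseteq T_r,\ E\notin\mathcal F_r}\omega(E)\ge\frac{d(T_r)}4 .
$$

For different basic rounds these sums range over disjoint families. Hence

$$
\sum_{r\text{ basic}}d(T_r)\le4W.\tag{16}
$$

The *record* of the run is the list of pairs $(r,T_r)$ over its basic rounds.

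**2.** *The number of records.*

There are $2^{4W}$ sequences of positive integers with sum at most $4W$. By (11) and (16), there are at most $(2Rq^{n+5})^{4W}$ possible records. Each has at most $4W$ entries.

**3.** *The probability of a record.*

Fix a possible record in advance. It determines all the families $\mathcal F_r$. For a round $r\le R$ absent from the record, let $H_r$ be the event that this round reaches 3°, that $P_{T_r}(\mathcal F_r)\ge\frac12$, and that $E_r\notin\mathcal F_r$.

The event $H_r$ depends only on the first $r$ rounds. The first $r-1$ rounds determine $T_r$, so the conditional probability of $H_r$ given those rounds is at most $\frac12$. By (15), a run with the fixed record satisfies every $H_r$. Its probability is therefore at most $2^{-(R-4W)}$.

Summing over records, the probability that the first $R$ rounds all reach 3° is at most

$$
(4Rq^{n+5})^{4W}\,2^{-R}.
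$$

For $R=\lceil c\,q^n\ln^5q\rceil$, with $c$ sufficiently large in terms of $n$, this is at most $2^{-R/2}$.

**4.** *Removal of randomness.*

A run depends only on $\chi$ and on the orderings of $[q]$ that are drawn. By Cramer's rule, the signs of all minors of the coefficient matrix determine the circuits, and hence determine $\chi$.

We use the bound of Pollack and Roy [15]: $M$ real polynomials of degree at most $D$ in $V\le M$ variables have at most $(c_0DM/V)^V$ sign patterns in $\{-,0,+\}^M$, where $c_0$ is an absolute constant. Here $M=O(q^{n+1})$, $D=n+1$, and $V=(n+1)q$. So there are $2^{O(q\log q)}$ possible functions $\chi$.

For $c$ large enough, this number is less than $2^{R/2}$. Some fixed sequence of $R$ orderings therefore makes the scheme stop within $R$ rounds on every system. Each round costs $O(\log q)$ calls. ∎

Step 4 proves that suitable orderings exist, but does not exhibit them. The randomized algorithm is explicit and always returns an optimal subsystem.

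**Corollary.** *If $q\to\infty$ and $1\le n=o(q)$, then*

$$
\ln L(q,n)=(1+o(1))\,n\ln(q/n).
$$

**Proof.** Theorem 2 gives $\ln L\ge n\ln(q/n)-c_1n$ with an absolute constant $c_1$. For the upper bound, pass to subsequences on which $n$ is constant or tends to infinity. In the first case use Theorem 6. In the second use Theorem 4 and the inequality $\Phi(q,n)\le(eq/n)^n$. ∎
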